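# Sensing-Limited Control of Linear Systems Under Shift-Covariant Observations: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A plant observed through a fixed nonlinear sensor has no encoder, so data-rate theorems do not say when it can be stabilized. This paper gives a necessary and sufficient condition for shift-covariant sensors, such as delay and carrier-phase sensors, in which displacing the state transforms the data in a known way. The sensor satisfies a $\chi^2$ regularity bound. The plant is linear and stabilizable, with no eigenvalue on the unit circle, a Gaussian initial state, and Gaussian (possibly zero) process noise. We prove that some positive moment of the state can be kept bounded if and only if two conditions hold: an open-loop capacity uniformly exceeds the expansion rate on the unstable invariant subspaces, and evidence between diverging trajectories accumulates linearly in time. For noiseless plants we also determine the directed information rate exactly, and show that the second condition alone decides mean-square stabilizability when enough independent measurements are taken per step. For a detectable plant sensed by a pulse of energy $\mathcal E$ in white noise, the criterion becomes $R_{\exp}+I_w<\mathcal E/N_0$, where $R_{\exp}$ is the expansion rate and $I_w$ is the information rate spent on the process noise. Phase sensors obey the analogous criterion for almost every system matrix.

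**Index Terms**—Sensing-limited control, directed information, data-rate theorem, radar tracking, moment stability.

## I. Introduction

The data-rate theorem ties the stabilizability of a linear plant to its expansion rate $R_{\exp}$, the sum of the logarithms of its unstable eigenvalue moduli [1], [2]. Over noisy links, Shannon capacity governs weak forms of stability [3], and anytime capacity governs a prescribed moment [4]. In each case, achievability is proved by building an encoder.

A sensor offers no such freedom. Li, Liu, Xiong, Xu and Liu [5] asked how much information a prescribed observation law must supply. They showed that mean-square stability requires a directed information rate of at least $R_{\exp}$. They also gave a sufficient condition: a rate above $R_{\exp}$, with an eventually log-concave and well-conditioned posterior. The sequel [6] extends the converse to process noise, bounds the rate, and replaces log-concavity by a penalty for non-Gaussianity. Necessary and sufficient conditions that do not meet were obtained earlier for multiplicative observation noise [7].

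Two questions remain. What is the directed information rate of a given sensor, and when does that information produce stability? The difficulty is ambiguity. The posterior of a radar or phase measurement has many peaks, and small entropy does not prevent them from lying far apart. Random coding is not available either, because the codebook is the set of trajectories of the plant.

This work answers both questions for shift-covariant sensors, under Assumptions 1 and 2 below. For noiseless plants, Theorem 1 shows that the directed information rate is
$$\min_V\{R_{\exp}-R_V+C_V\}.$$
Here $V$ ranges over the unstable invariant subspaces, $R_V$ is the expansion rate on $V$, and $C_V$ is an open-loop capacity. Theorems 2 and 3 characterize moment stabilizability, with or without process noise, including the boundary case. Theorem 4 treats mean-square stability of noiseless plants. Section IV-B evaluates the criterion for pulse and phase sensors. Nothing is assumed about the posterior.

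Several earlier works are close in spirit. Sahai [8] showed that a designed sequential pulse-position code attains the capacity of the white Gaussian channel. Hen and Merhav [9] compared Lyapunov exponents with capacity in the estimation of chaotic orbits, and Lalley [10] showed that homoclinic pairs obstruct such estimation. Theorem 1 is a statistical analogue of the dimension formula for self-similar measures, proved under separation by Hochman [11], for transcendental Bernoulli convolutions by Varjú [12], and recently on the line in general [13], [14]. We borrow Hochman's plan of turning a deficit at every scale into an entropy gain. The inequality that carries out this plan here, Lemma 2, is proved directly and uses none of those results.

## II. System Model

### A. Dynamics and Sensing

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=S_{x_t}v_t, \tag{1}$$
where $x_t\in\mathbb R^n$ and $u_t$ is a function of $y_0,\dots,y_t$. The sensor noises $v_t$ are i.i.d. in a standard Borel space. The variables $x_0$, $(w_t)$ and $(v_t)$ are independent. Write $W_x$ for the law of $S_xv_0$. The following assumptions hold throughout.

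**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ is unstable with no eigenvalue of modulus one. Moreover $x_0\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and the $w_t$ are i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succeq0$.

**Assumption 2.** The sensor is *shift-covariant*: $(x,y)\mapsto S_xy$ is measurable, $S_0$ is the identity, and $S_{x+x'}=S_xS_{x'}$. For some $L<\infty$,
$$\chi^2(W_x\|W_{x'})\le L\min\{1,|x-x'|^2\}. \tag{2}$$

Two families illustrate Assumption 2.

- A *pulse sensor* returns the waveform $s(\tau-\Theta x)$, $\tau\in\mathbb R^p$, in white Gaussian noise of spectral density $N_0/2$. Here $\Theta$ is a matrix, $s,\nabla s\in L^2$, and $\mathcal E=\|s\|_2^2>0$. The map $S_x$ is translation by $\Theta x$.
- A *phase sensor* is a sensor satisfying Assumption 2 for which $W_x$ is a one-to-one function of $\theta^Tx \bmod 1$, with $\theta\ne0$. An example is $\sqrt\rho\,e^{2\pi i\theta^Tx}$ in circular Gaussian noise.

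Logarithms are natural. The letters $K$ and $c$ denote positive constants that may change from line to line. We write $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $d_H^2\le D\le\chi^2$, that $1+\chi^2$ is multiplicative over products, and that
$$P(E)^2\le\big(1+\chi^2(P\|Q)\big)\,Q(E). \tag{3}$$

### B. Canonical Decomposition

Write $x=x^u+x^s$ along the unstable subspace $\mathcal U$ and the stable subspace of $A$. Negative powers of $A$, and the norm $\|A\|$, refer to the restriction to $\mathcal U$. Fix $\gamma<1$ with $\|A^{-k}\|\le K\gamma^k$. The letter $V$ always denotes an $A$-invariant subspace of $\mathcal U$, and
$$R_V=\log|\det(A|_V)|,\qquad R_{\exp}=R_{\mathcal U}.$$

Extend both noise sequences to negative times. The uncontrolled plant has the stationary Gaussian solution
$$\tilde x_t=\sum_{k\ge0}A^kw^s_{t-1-k}-\sum_{k\ge0}A^{-k-1}w^u_{t+k},$$
whose covariances decay exponentially. A related time reversal is used in [15]. The *open-loop record* of $z\in\mathcal U$ is
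$$Y_t(z)=S_{A^tz+\tilde x_t}v_t,\qquad t\in\mathbb Z.$$
We write $Y_J=(Y_t)_{t\in J}$ and $Y=Y_{\mathbb Z}$. Random arguments of $Y$ are always independent of the noises.

### C. Definitions of Stabilizability and Observability

**Definition 1 (Stabilizability).** The system is *$\eta$-stabilizable* if some controller achieves $\sup_t\mathbb E|x_t|^\eta<\infty$. It is *moment stabilizable* if this holds for some $\eta>0$, and *mean-square stabilizable* if it holds for $\eta=2$.

**Definition 2 (Observability).** The system is *$\eta$-observable* if, with zero input, some estimators $\hat x_t$ based on $y_{[0,t)}$ achieve $\sup_t\mathbb E|\hat x_t-x_t|^\eta<\infty$. It is *moment observable* if this holds for some $\eta>0$.

By Lemma 1 in the Appendix, moment stabilizability and moment observability are both equivalent to the following statement. For $X\sim\mathcal N(0,I)$ on $\mathcal U$, there are $\eta>0$ and estimators $\hat X_t$ based on $Y_{[0,t)}(X)$ such that
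$$\sup_t\mathbb E|A^t(\hat X_t-X)|^\eta<\infty. \tag{4}$$
Estimators may be randomized, since for each $t$ the random seed can be fixed without increasing the risk.

**Definition 3 (Capacity Condition).** Let $\Gamma_V(T)=\sup_UI(U;Y_{[0,T)}(U))$, over integrable $V$-valued $U$. Let $C_V=\limsup_T\Gamma_V(T)/T$, so that $C_V\le L$. The *capacity condition* is
$$\inf_{V\ne0}\,(C_V-R_V)>0. \tag{C}$$

**Definition 4 (Separation Condition).** Let $\beta(d)=d_H(W_d,W_0)^2$, and for $d\in\mathcal U$ let $\Delta(d)=\sum_{k\ge1}\beta(A^{-k}d)$. The *separation condition* is
$$\liminf_{|d|\to\infty}\frac{\Delta(d)}{\log|d|}>0. \tag{S}$$

Thus $\Delta(d)$ is the evidence collected between two trajectories by the time they differ by $d$. By (2), the terms beyond the first $K\log(2+|d|)$ have a bounded sum. Hence $\Delta(d)\le K\log(2+|d|)$, and (S) is equivalent to:

**(S′)** For some $\epsilon>0$ and all large $d$, at least $\epsilon\log|d|$ terms of $\Delta(d)$ exceed $\epsilon$.

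## III. Necessary Conditions

The necessary condition of [5] concerns the directed information $\sum_{t<T}I(x_t^u;y_t\mid y_{[0,t)})$. We first compute its rate.

Call $F$ a *covariant experiment* if $F(z)=S'_zF(0)$ for a measurable action $S'$ of $\mathcal U$. Every $Y_J$ is one. Given $U$, the outputs $F(U+U')$ and $F(U')$ determine each other. For independent $U$ and $U'$, expanding $I(U,U';F(U+U'))$ in both orders therefore gives
$$I(U;F(U))\le I(U';F(U'))+I(U;U+U'). \tag{5}$$
When $\Sigma_w=0$, (2) also gives
$$I(U;Y_{<0}(U))\le L\sum_{k\ge1}\mathbb E|A^{-k}U|^2\le K\,\mathbb E|U|^2. \tag{6}$$
The same bound holds conditionally on functions of $U$ and on later observations.

**Theorem 1 (Directed Information Rate).** Let $\Sigma_w=0$.

(a) For every $X$ with a bounded density on $\mathcal U$ and finite variance, $\frac1TI(X;Y_{[0,T)}(X))$ converges to
$$\mathcal I=\min_V\{R_{\exp}-R_V+C_V\}, \tag{7}$$
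where $V=0$ is allowed.

(b) Under every controller, the directed information rate exists and equals $\mathcal I$.

(c) $\mathcal I=R_{\exp}$ if and only if $x_0^u$ is almost surely a function of $(y_t)_{t\ge0}$.

*Proof:* **Step 1: the ambiguous subspace.** Let $X$ have a positive density, and let $X'$ be a conditionally independent copy of $X$ given $Y(X)$. Let $V_*$ be the closed subgroup generated by the support of $X-X'$.

Changing to another positive prior multiplies the law of $(X,X',Y)$ by a positive density, so $V_*$ does not depend on the prior. Replacing $X$ by $AX$ only shifts the record in time, so $AV_*=V_*$. The identity component of a closed subgroup of $\mathcal U$ is a subspace that is open in the subgroup. Since $A^{-k}d\to0$ for every $d$, the group $V_*$ equals its identity component. It is therefore an invariant subspace.

The class of $X$ modulo $V_*$ is a function of $Y(X)$. Take $X$ standard Gaussian and remove its component orthogonal to $V_*$, which is known from the record. This leaves the law of $X-X'$ unchanged. So the system restricted to $V_*$ has ambiguous subspace $V_*$.

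**Step 2: a digit expansion.** Fix $V$, the quotient map $\pi:\mathcal U\to\mathcal U/V$, and an orthonormal basis of $\mathcal U$ that extends one of $V$. Let $\xi_j$, $j\in\mathbb Z$, be i.i.d. vectors whose coordinates are independent with density proportional to $e^{-|\cdot|/n}$. The log-density of $\xi_j$ is 1-Lipschitz. Put
$$X_j=\sum_{i\ge j}A^{-i}\xi_i .$$
By (5), changing the prior in (a) changes the information by $O(1)$, so we may take $X=X_0$.

Let $f(T)=I(X_0;Y_{<T}(X_0)\mid\pi X_0)$. Since $X_0=\xi_0+X_1$ and $AX_1$ has the law of $X_0$, the chain rule gives
$$f(T)=I(\xi_0;Y_{<T}(X_0)\mid\pi X_0)+f(T-1).$$
Hence $f(T)/T\to J_V:=I(\xi_0;Y(X_0)\mid\pi X_0)$. The same argument without conditioning, together with (6), shows that the limit in (a) exists and equals $I(\xi_0;Y(X_0))$. Call it $\mathcal I$.

Since $I(\xi_0;\pi X_0)=h(\pi X_0)-h(\pi X_1)=R_{\exp}-R_V$,
$$\mathcal I\le I(\xi_0;Y(X_0),\pi X_0)=R_{\exp}-R_V+J_V, \tag{8}$$
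with equality when $V=V_*$. Given $\pi X_0$, the input lies in a known coset of $V$, so $J_V\le C_V$. This proves "$\le$" in (7).

Conditioning on all the $\pi\xi_j$ can only decrease $f(T)$, and what remains is the digit expansion on $V$. So $J_V$ is at least the information rate of the system restricted to $V$. By Step 1, it remains to prove that $V_*=\mathcal U\neq0$ implies $\mathcal I\ge C_{\mathcal U}$.

**Step 3: ambiguity forces the full capacity.** Let $\Psi(T)=I(X_0;Y_{[0,T)}(X_0))$, $F=Y_{[0,T)}$ and $J=[-N,0)$. Define
$$a_j=I(\xi_j;F(X_j)),\qquad b_j=I(\xi_j;F(X_j)\mid Y_J(X_j)). \tag{9}$$
The chain rule and (6) give
$$I(X_{-N};F(X_{-N}))=\sum_{j=-N}^{-1}a_j+\Psi(T),$$
$$\Psi(N+T)-\Psi(N)=I(X_{-N};F(X_{-N})\mid Y_J(X_{-N}))\ge\sum_{j=-N}^{-1}b_j+\Psi(T)-K.$$
Lemma 2 states that $\sum b_j\ge c\sum a_j-K$, with $c\in(0,1]$ and $K$ independent of $N$ and $T$. Therefore
$$\Psi(N+T)-\Psi(N)\ge(1-c)\Psi(T)+c\,I(X_{-N};F(X_{-N}))-K .$$

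For integrable $U$, the Lipschitz property gives $I(U;U+X_{-N})\le\mathbb E|A^{-N}U|\to0$. By (5), $\liminf_NI(X_{-N};F(X_{-N}))\ge\Gamma_{\mathcal U}(T)$. Averaging over $N$ yields
$$T\mathcal I\ge(1-c)\Psi(T)+c\,\Gamma_{\mathcal U}(T)-K.$$
Dividing by $T$ and letting $T\to\infty$ gives $\mathcal I\ge(1-c)\mathcal I+cC_{\mathcal U}$. This proves (a).

**Step 4: the closed loop.** Given $y_{[0,t)}$, the vectors $x_t^u$ and $x_0^u$ determine each other. So the directed information is $I(x_0^u;y_{[0,T)})$, and by Lemma 1(a) we may set the input to zero. Conditioning on $x_0^s$ changes this quantity by at most $I(x_0^u;x_0^s)+I(x_0^s;y_{[0,T)}\mid x_0^u)$, which is bounded by (2). After this conditioning, (a) applies and gives (b).

For (c), the chain rule gives
$$I(\xi_0,\dots,\xi_{j-1};X_0\mid Y(X_0))=j(R_{\exp}-\mathcal I).$$
This vanishes for all $j$ exactly when $X_0$ is a function of $Y(X_0)$. That property is preserved under equivalent changes of measure. Changing to another positive prior is such a change. By (2), so are adding the stable transient and replacing $Y_{<0}$ by independent samples from $W_0$. ∎

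**Remark 1:** Taking $V=0$ in (7) gives $\mathcal I\le R_{\exp}$. The sufficient conditions of [5], [6], which aim at convergence to zero and require $\mathcal I>R_{\exp}$, therefore never hold for the noiseless systems considered here.

The remaining necessary conditions allow process noise.

**Theorem 2 (Necessity for Observability and Stabilizability).** If the system is moment observable or moment stabilizable, then (C) and (S) hold.

*Proof:* Assume (4).

**Separation.** Fix $d\in\mathcal U$. By (2), the Hellinger affinity $1-\beta/2$ is at least $(1+L)^{-1/2}$, and hence at least $e^{-K\beta}$. Given $\tilde x$, the laws of $Y_{[0,t)}(z)$ and $Y_{[0,t)}(z+A^{-t}d)$ therefore have affinity at least $e^{-K\Delta(d)}$. By Le Cam's two-point bound, the probabilities of an error of size at least $|d|/2$ at time $t$ under these two parameters sum to at least $\frac12e^{-2K\Delta(d)}$.

Integrate over $z$. Since $\mathcal N(A^{-t}d,I)\to\mathcal N(0,I)$ in total variation,
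$$\liminf_t\mathbb P\big(|A^t(\hat X_t-X)|\ge|d|/2\big)\ge\tfrac14e^{-2K\Delta(d)}.$$
By (4), the left side is $O(|d|^{-\eta})$. This gives (S).

**Capacity.** Fix $V\neq0$. An observer can draw the component of $X$ orthogonal to $V$ and insert it into the data by covariance. So (4) also holds for $X\sim\mathcal N(0,I)$ on $V$.

We use a form of Fano's inequality. If $U_k$ have uniformly bounded densities on $V$ and $\mathbb P(|A^k(\hat U_k-U_k)|\le k)\to1$, then
$$I(U_k;\hat U_k)\ge(1-o(1))\,kR_V. \tag{10}$$
Indeed, the same event has probability at most $Kk^ne^{-kR_V}$ under the product of the marginals. In particular, $\Psi(T):=I(X;Y_{[0,T)}(X))\ge TR_V-o(T)$.

Let $N=\lfloor\epsilon T\rfloor$. By (4), $\mathbb P(|A^N(\hat X_T-X)|>1)\le K\gamma^{\eta(T-N)}$. Replace the first $N$ inputs of $\hat X_T$ by independent samples from $W_0$. The resulting estimator $\check X$ uses only $F=Y_{[N,T)}(X)$. By (2) and (3),
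$$\mathbb P(|A^N(\check X-X)|>1)^2\le Ke^{LN}\gamma^{\eta(T-N)}.$$
This tends to zero for some $\epsilon>0$ that does not depend on $V$.

For large $N$, write $X=X'+A^{-N}X''$ with independent Gaussian terms, where $X''$ is standard and $X'$ has a uniformly bounded density. By stationarity, and by (10) applied to $X'$ and $\check X$,
$$\Gamma_V(T-N)\ge I(X;F)=I(X';F)+\Psi(T-N)\ge TR_V-o(T).$$
Thus $(1-\epsilon)C_V\ge R_V$. Since $R_V$ is bounded away from zero for $V\ne0$, (C) follows. ∎

**Remark 2:** Condition (C) does not imply (S). Take $A=2$ and $\Sigma_w=0$, and observe $\sqrt\rho\,(e^{2\pi ix},e^{2\pi i\omega x})$ in circular Gaussian noise, where $\omega=\sum_{j\ge1}2^{-j^2}$. As $\rho\to\infty$, each tone reveals one binary digit of a uniform phase per step with vanishing error probability. Since $\omega$ is irrational, the two phases can be prescribed independently to any accuracy. So $C_{\mathcal U}>\log2$ for large $\rho$, and $x_0$ is exactly recoverable by Theorem 1. Yet $\Delta(2^T)=O(\sqrt T)$, so no moment can be stabilized.

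## IV. Sufficient Conditions

### A. Theorems

**Theorem 3 (Sufficiency for Observability and Stabilizability).** If (C) and (S) hold, the system is moment observable and moment stabilizable. Consequently, under Assumptions 1 and 2,
$$\text{moment stabilizable}\iff\text{moment observable}\iff\text{(C) and (S)}.$$

*Proof:* We prove (4).

**Step 1: no process noise.** Lemma 3 derives the following from Theorem 1. For every $\delta>0$, some estimator based on $Y_{[0,T)}(z)$ satisfies
$$\mathbb P(|\hat z-z|>\delta)\le Ke^{-cT}\quad\text{for all }T\text{ and all }|z|\le T. \tag{11}$$

Let $\hat X_t=X'$ be a sample from the posterior of $X$ given $Y_{[0,t)}(X)$, and let $e=A^t(X'-X)$. Put $\delta_1=1/(2n)$ and $\delta=\delta_1/\|A\|$. Let $\kappa$ be the least $k\ge0$ with $|A^{-k}e|\le\delta_1$.

Fix $n\le k\le t$, and set $Z=A^{t-k}X$ and $Z'=A^{t-k}X'$. On $\{\kappa=k\}$ we have $\delta<|Z-Z'|\le\delta_1$. An independent, uniformly shifted unit grid then puts $Z$ and $Z'$ in the same cell with probability at least $1/2$.

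Let $Z''$ be a posterior sample given the data, the grid and the cell of $Z$. A cell of posterior mass $p$ has weight $p^2$ in the law of $(Z,Z')$ and weight $p$ in the law of $(Z,Z'')$. The conditional laws inside the cell agree. Hence
$$\mathbb P(\kappa=k)\le2\,\mathbb P(|Z-Z''|>\delta)\le4\,\mathbb P(|\hat Z-Z|>\delta/2)$$
for any estimator $\hat Z$ that is told the cell. Such an estimator can remove the corner of the cell by covariance and apply (11) to the last $k$ observations. So $\mathbb P(\kappa=k)\le Ke^{-ck}$.

On $\{\kappa>t\}$ we have $|X-X'|>\delta_1$. Applying (11) to the whole record, and using the Gaussian tail of $X$, gives $\mathbb P(\kappa>t)\le Ke^{-ct}$. Therefore
$$\mathbb E|e|^\eta\le K\sum_{k\le t}\|A\|^{\eta k}e^{-ck}+K\|A\|^{\eta t}e^{-ct/2}\big(\mathbb E|X-X'|^{2\eta}\big)^{1/2},$$
which is bounded in $t$ for small $\eta$.

**Step 2: process noise.** We add artificial noise that makes the disturbance independent across blocks. Cut time into blocks of length $m$. Let $\Sigma_{tt'}=\mathbb E\tilde x_t\tilde x_{t'}^T$, and let $\varrho_t$ be the sum of $\|\Sigma_{tt'}\|$ over all $t'\in\mathbb Z$ outside the block of $t$. The sequence $\varrho_t$ is $m$-periodic, and its sum over a block is bounded independently of $m$.

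Let $\zeta$ be an independent centered Gaussian sequence with $\mathbb E\zeta_t\zeta_t^T=\varrho_tI$. For $t\ne t'$, let $\mathbb E\zeta_t\zeta_{t'}^T$ be $-\Sigma_{tt'}$ across different blocks and zero within a block. This covariance is positive semidefinite by diagonal dominance. The blocks of $\tilde x+\zeta$ are i.i.d.

The observer draws $\zeta$ and forms $\bar Y_t=S_{\zeta_t}Y_t$. Read block by block, $\bar Y$ is the record of the noiseless plant $A^m$ on $\mathcal U$ through a shift-covariant sensor $\bar W$. By convexity of $\chi^2$, this sensor satisfies (2) with another constant. We check that it satisfies (C) and (S).

For (C), any input $U$ satisfies
$$I(U;\bar Y_{[0,T)})\ge I(U;\bar Y_{[0,T)}\mid\zeta)-I(\zeta;\bar Y_{[0,T)}\mid U)\ge I(U;Y_{[0,T)})-L\sum_{t<T}\mathbb E|\zeta_t|^2 .$$
So $\bar C_V\ge mC_V-K$, whereas $\bar R_V=mR_V$. Choose $m$ to be a large prime. Distinct eigenvalues of $A|_{\mathcal U}$ then have distinct $m$th powers. Thus $A|_{\mathcal U}$ is a polynomial in $A^m|_{\mathcal U}$, and the two have the same invariant subspaces. Hence (C) holds.

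For (S), by (S′) it suffices to prove the following: if $\beta(A^id)\ge\epsilon$ for some $0\le i<m$, then $\bar\beta(d)\ge\epsilon'$, with $\epsilon'>0$ independent of $d$. We use Wiener's Tauberian argument.

Put $\sigma=W_{A^id}-W_0$, and write $\psi*\sigma=\int S_z\sigma\,\psi(dz)$. In total variation norm, $\|\sigma\|_1\ge\epsilon$ and $\|S_z\sigma-\sigma\|_1\le2\sqrt L\,|z|$. Choose a Schwartz function $\psi$ with integral one, compactly supported Fourier transform, and $2\sqrt L\int|z||\psi(z)|\,dz\le\epsilon/2$. Then $\|\psi*\sigma\|_1\ge\epsilon/2$.

The Gaussian law $\phi_i$ of $\tilde x_i+\zeta_i$ has a smooth nonvanishing Fourier transform. So $\psi=g_i*\phi_i$ for a Schwartz function $g_i$, and $\|\phi_i*\sigma\|_1\ge\epsilon/(2\|g_i\|_1)$. Since $\phi_i*\sigma$ is a marginal of $\bar W_d-\bar W_0$, the claim follows.

Step 1 now gives (4) at multiples of $m$. The intermediate times cost a bounded factor. ∎

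The order $\eta$ supplied by Theorem 3 may be small. To reach $\eta=2$, let the sensor take $M$ independent *looks* per step, so that $W_x$ becomes $W_x^{\otimes M}$. In Gaussian noise this multiplies the signal-to-noise ratio by $M$.

**Theorem 4 (Mean-Square Stabilizability).** Let $\Sigma_w=0$. The system is mean-square stabilizable with some finite number of looks if and only if (S) holds.

*Proof:* Taking $M$ looks multiplies $\beta$ by at most $M$, so necessity follows from Theorem 2.

For sufficiency, set the input to zero and fix $t$. Let $g$ be the integer part of $A^tx_0^u$ in an orthonormal basis of $\mathcal U$, with mass function $p$. Consider the ideal model in which $y_k\sim W^{\otimes M}_{A^{k-t}g}$ for $0\le k<t$, and let $\hat g$ be its MAP estimator. In that model the Bhattacharyya bound gives
$$\mathbb P(\hat g-g=d)\le\sum_{g'}\sqrt{p(g')p(g'+d)}\;e^{-\frac M2(\Delta(d)-\Delta(A^{-t}d))}.$$

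One of $|A^{-t}g'|$ and $|A^{-t}(g'+d)|$ is at least $|A^{-t}d|/2$. By Cauchy–Schwarz and the Gaussian prior, $\sum_{g'}\sqrt{p(g')p(g'+d)}\le Ke^{-c|A^{-t}d|^2}$. This absorbs $e^{M\Delta(A^{-t}d)/2}$, which grows polynomially in $|A^{-t}d|$. Thus $\mathbb P(\hat g-g=d)\le K_Me^{-M\Delta(d)/2}$. By (S), for large $M$ the error has a fourth moment bounded in $t$.

By (2), the true model satisfies
$$1+\chi^2(\text{true}\,\|\,\text{ideal})\le\mathbb E\exp\Big(ML\sum_{k<t}\min\{1,|x_k-A^{k-t}g|^2\}\Big).$$
The sum is at most $K\log(2+|x_0^s|)$, so the right side is bounded in $t$. By Cauchy–Schwarz, the error has a bounded second moment in the true model. Lemma 1(a) completes the proof. ∎

### B. Pulse and Phase Sensors

Let $C=\sup_UI(U;S_Uv_0)$ be the Shannon capacity of one measurement. Define
$$I_w=\lim_T\tfrac1T\,I(\tilde x_{[0,T)};Y_{[0,T)}(0)),$$
which exists by subadditivity and vanishes when $\Sigma_w=0$. Let $C_V^0$ be the value of $C_V$ when $\Sigma_w=0$. Over the horizon $[0,T)$,
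$$I(U;Y)=I(U,\tilde x;Y)-I(\tilde x;Y\mid U),\qquad I(U;Y\mid\tilde x)\le I(U,\tilde x;Y)\le TC.$$
Hence $C_V^0-I_w\le C_V\le C-I_w$. In particular,
$$\text{if }C_V^0=C\text{ for all }V\ne0,\text{ then (C)}\iff R_{\exp}+I_w<C. \tag{12}$$

**Corollary 1 (Pulse Sensors).** Under Assumption 1, with $(A,\Theta)$ detectable, a pulse sensor makes the system moment stabilizable if and only if
$$R_{\exp}+I_w<\mathcal E/N_0 .$$

*Proof:* The autocorrelation of $s$ is continuous, is less than $\mathcal E$ away from the origin, and vanishes at infinity. So $\beta(d)\ge c$ whenever $|\Theta d|\ge1$. Detectability gives $\max_{1\le i\le n}|\Theta A^{-i}d|\ge c|d|$ on $\mathcal U$, and (S′) follows.

Each $W_x$ has divergence $\mathcal E/N_0$ from pure noise, so $C\le\mathcal E/N_0$. Given $V\ne0$, choose $z\in V$ with $\Theta A^tz\ne0$ for all $t$. Let $U$ be uniform on $\{rz,2rz,\dots,qrz\}$. Without process noise,
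$$I(U;Y_{[0,T)})=T\mathcal E/N_0-D(P_Y\|P_{\rm noise}).$$
As $r\to\infty$ the $q$ signals become orthogonal, and $\chi^2(P_Y\|P_{\rm noise})\to(e^{2T\mathcal E/N_0}-1)/q$. Letting $q\to\infty$ gives $C_V^0=C=\mathcal E/N_0$. Apply (12) and Theorem 3. ∎

**Corollary 2 (Phase Sensors).** Consider a phase sensor under Assumption 1.

(a) If $n=1$, $\Sigma_w=0$ and $A=a$ is transcendental, the directed information rate is $\min\{\log|a|,C\}$.

(b) For Lebesgue-almost every $A$, the system is moment stabilizable if and only if $R_{\exp}+I_w<C$. For $n=1$, the exceptional set has Hausdorff dimension zero.

(c) If $n=1$ and $|A|$ is a Pisot number, such as $2$ or the golden ratio, the system is not moment stabilizable, however large $C$ is.

*Proof:* Suppose that $(A,\theta^T)$ is observable and all eigenvalues of $A$ are transcendental. For $V\ne0$ and a nonzero integer polynomial $P$, the functional $\theta^TP(A)$ is then nonzero on $V$. By Kronecker's theorem, the vectors $(\theta^TA^tz)_{0\le t<T}$, $z\in V$, are dense modulo one.

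So any i.i.d. sequence of $T$ phases can be approximated uniformly by a finitely valued input in $V$. By (2) and lower semicontinuity of mutual information, $C_V^0=C$. Theorem 1 gives (a). Lemma 4 supplies (S), so (12) and Theorem 3 give (b).

For (c), the powers of a Pisot number approach the integers exponentially fast. Hence $\Delta(A^j/\theta)$ is bounded in $j$, and (S) fails. This is the homoclinic obstruction of [10]. ∎

**Remark 3:** Without process noise, Corollaries 1 and 2(b) say that the plant's own trajectories attain the Shannon capacity of the sensor. With process noise, the threshold drops by exactly $I_w$. An encoder could ignore the fine motion of the state, but the sensor spends capacity on it.

## V. Conclusion

Under Assumptions 1 and 2, moment stabilizability is equivalent to a capacity condition together with a separation condition. For noiseless plants the directed information rate is given by (7), and it reaches $R_{\exp}$ exactly when the unstable initial state can eventually be recovered.

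The results do not determine the largest stabilizable moment at a given signal-to-noise ratio. They do not cover eigenvalues on the unit circle or sensors without shift covariance, and the estimators are not claimed to be efficient. For phase sensors, we leave (S) undecided at particular gains such as $a=3/2$.

## Appendix: Technical Lemmas

**Lemma 1.** (a) Under any controller, $y_{[0,t)}$ and the zero-input observations $y^\circ_{[0,t)}$ determine each other. For each $\eta>0$, $\eta$-stabilizability is equivalent to $\eta$-observability. (b) Moment observability is equivalent to (4).

*Proof:* (a) Write $x_t=x_t^\circ+f_t$, where $x_t^\circ$ is the zero-input state and the forced response $f_t$ is a function of $y_{[0,t)}$. Then $y_t=S_{f_t}y^\circ_t$, and the first claim follows by induction.

If the closed loop has a bounded $\eta$th moment, then $-f_t$ is the required estimator of $x_t^\circ$. Conversely, let $\hat x_t^\circ$ have error $e_t$. Choose $G$ with $A+BG$ Schur stable, and set $u_t=G(\hat x_t^\circ+f_t)$. Then $x_{t+1}=(A+BG)x_t+BGe_t+w_t$, which has a bounded $\eta$th moment if $e_t$ does.

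(b) We have $x_t^\circ=A^tg+\tilde x_t$ with $g=x_0-\tilde x_0$. All moments of $A^tg^s+\tilde x_t$ are bounded, so only $A^tg^u$ needs to be estimated. Compare three laws of $(g,\tilde x,y^\circ)$:

- $P_1$ is the true law.
- Under $P_2$, the vectors $g^u$ and $g^s$ are standard Gaussian, independent of each other and of $\tilde x$.
- $P_3$ is $P_2$ with the term $A^tg^s$ removed from the observations. This is the model in (4).

The ratio $dP_1/dP_2$ is the exponential of a quadratic function of $(g,\tilde x_0)$. So each of $P_1,P_2$ has a density in $L^q$ with respect to the other, for some $q>1$. Between $P_2$ and $P_3$, in both directions,
$$1+\chi^2\le\mathbb E\exp\Big(L\sum_{t\ge0}\min\{1,|A^tg^s|^2\}\Big)\le\mathbb E(2+|g^s|)^K<\infty.$$
Hölder's inequality transfers a bounded moment from any of these laws to the others, with a smaller order. ∎

**Lemma 2.** In the setting of Theorem 1, suppose that $V_*=\mathcal U$. There are $c\in(0,1]$ and $K$ with the following property. For every $J\subset\mathbb Z$, every covariant experiment $F$ whose noise is independent of that of $Y_J$, and every $N\ge1$, the quantities (9) satisfy
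$$\sum_{j=-N}^{-1}b_j\ge c\sum_{j=-N}^{-1}a_j-K .$$

*Proof:* We may take the noise of $F$ to be independent of the whole record $Y$. No constant below depends on $F$, $J$ or $j$.

Let $P^j_d$ be the law of $F(A^{-j}d+X_j)$, and let $\varphi_j(d)=d_H(P_d^j,P_0^j)$. By covariance, $d_H(P^j_d,P^j_{d'})=\varphi_j(d-d')$. So $\varphi_j$ is even, subadditive and at most $\sqrt2$.

**Step 1: comparing information with $\varphi_j$.** If $p$ is the density of $\xi_j$, then
$$\frac{dP^j_d}{dP^j_0}=\mathbb E\Big[\frac{p(\xi_j-d)}{p(\xi_j)}\,\Big|\,F(X_j)\Big]\le e^{|d|}.$$
The inequality $r\log r-r+1\le K(1+\log^+r)(\sqrt r-1)^2$ gives
$$D(P_d^j\|P_0^j)\le K(1+|d|)\,\varphi_j(d)^2. \tag{13}$$

For $|d|\le1$, the variable $g=p(\xi_j-d)/p(\xi_j)-1$ has mean zero and $|g|\le2|d|$. Pinsker's inequality for the posterior of $\xi_j$ gives
$$\varphi_j(d)^2\le\chi^2(P^j_d\|P^j_0)=\mathbb E\big(\mathbb E[g\mid F(X_j)]\big)^2\le8|d|^2a_j.$$
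By subadditivity, for all $d$,
$$\varphi_j(d)\le3\sqrt{a_j}\,|d|. \tag{14}$$
By (13) and subadditivity,
$$a_{j-1}\le\mathbb E\,D(P^j_{A\xi_0}\|P^j_0)\le K\sup_{|d|\le1}\varphi_j(d)^2. \tag{15}$$
In particular, the $a_j$ are uniformly bounded.

**Step 2: using the ambiguity.** Let $Z=X_0-X_0'$, where $X_0'$ is a posterior sample given $Y(X_0)$. We claim that for each $\epsilon>0$ there is $K_\epsilon$ such that every even subadditive $\varphi$ with $0\le\varphi(d)\le\Lambda|d|$ satisfies
$$\sup_{|d|\le1}\varphi(d)^2\le\epsilon\Lambda^2+K_\epsilon\,\mathbb E\varphi(Z)^2 .$$

Otherwise, after normalizing $\Lambda=1$, there are 1-Lipschitz functions of this kind with $\sup_{|d|\le1}\varphi^2\ge\epsilon$ and $\mathbb E\varphi(Z)^2\to0$. A locally uniform subsequential limit is even, subadditive and nonzero, and it vanishes on the support of $Z$. Its zero set is a closed subgroup, so it contains $V_*=\mathcal U$. This is a contradiction.

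Combining the claim with (14) and (15), for a small fixed $\epsilon$, gives
$$a_{j-1}\le\tfrac14a_j+K_1\,\mathbb E\varphi_j(Z)^2. \tag{16}$$

**Step 3: bounding $\mathbb E\varphi_j(Z)^2$.** Let $\bar X_j$ be an independent copy of $X_j$, and put $\bar F=F(X_j+\bar X_j)$. Given $X_j$, the output $\bar F$ has law $P^j_{A^jX_j}$ and is independent of $Y(X_j)$. Let $Q$ be its conditional law given $Y(X_j)$. Then
$$I(X_j;\bar F\mid Y_J(X_j))\ge I(X_j;\bar F\mid Y(X_j))\ge\mathbb E\,d_H(P^j_{A^jX_j},Q)^2\ge\tfrac14\mathbb E\varphi_j(Z)^2 .$$
The last step is the triangle inequality through $Q$ for two posterior samples $X_j,X_j'$. It uses that $A^j(X_j-X_j')$ has the law of $Z$.

By the chain rule and covariance, for any $m\ge1$ the left side equals
$$\sum_{i=j}^{j+m-1}I\big(\xi_i;F(X_i+\bar X_j)\mid Y_J(X_i)\big)+I\big(X_{j+m};F(X_{j+m}+\bar X_j)\mid Y_J(X_{j+m})\big).$$
Revealing $\bar X_j$ shows that the $i$th summand is at most $b_i$. By (13) and (14), the last term is at most
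$$\mathbb E\,D(P^j_{X_m}\|P^j_0)\le Ka_j\,\mathbb E\big[(1+|X_m|)|X_m|^2\big].$$
The expectation on the right tends to zero as $m\to\infty$. For a large fixed $m$, (16) therefore yields
$$a_{j-1}\le\tfrac12a_j+4K_1\sum_{i=j}^{j+m-1}b_i .$$
Summing over $-N<j\le-m$ and using the uniform bound on $a_j$ proves the lemma. ∎

**Lemma 3.** If $\Sigma_w=0$ and (C) and (S) hold, then (11) holds for every $\delta>0$.

*Proof:* We choose an integer $q$, then $\alpha>0$, then a block length $m$. It suffices to treat large $T=km$ and all $|z|\le2T$.

Give each time an independent uniform label in $\{1,\dots,q\}$. Erasing the observations with a given label $\ell$ produces another sensor that satisfies Assumption 2, and lowers each $C_V$ by at most $L/q$. Fix $q$ so that (C) survives. By Theorem 1(a), the erased record has information rate $R_{\exp}$.

**Step 1: a short list from the erased record.** Let $Q$ be the half-open unit cube of $\mathcal U$ and $\Lambda$ its integer lattice. For $b=0,\dots,k$, draw independent uniform translates of $\Lambda$. Let $g_b$ be the point of the $b$th translate for which $r_b=A^{bm}z-g_b\in Q$. The $r_b$ are i.i.d. uniform on $Q$. Put
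$$e_b=g_{b+1}-A^mg_b=A^mr_b-r_{b+1}.$$

Given $g_b$, the observer can compute the class $\bar e_b$ of $e_b$ modulo $\Lambda$, which is independent of $r_b$. By covariance, it can also convert block $b$ into an erased record $O_b$ of $r_b$ of length $m$.

Given $\bar e_b$, the vector $e_b$ is a function of $r_b$ with at most $\operatorname{vol}(A^mQ-Q+Q)\le Ke^{mR_{\exp}}$ possible values. Since $|A^mr_b-e_b|\le\sqrt n$, (2) gives $I(r_b;O_b\mid e_b)\le K$. Therefore
$$H(e_b\mid\bar e_b,O_b)\le mR_{\exp}-I(r_b;O_b)+K=o(m).$$

Let $p(\cdot\mid\bar e_b,O_b)$ be the average of this conditional law and the uniform law on the possible values. The variables $\lambda_b=-\log p(e_b\mid\bar e_b,O_b)$ are bounded, and their mean is at most $\alpha m/2$ for large $m$. Each depends only on $r_b$, $r_{b+1}$, and the noise and labels of block $b$. Hoeffding's inequality, applied separately to even and odd $b$, gives $\sum_{b<k}\lambda_b\le\alpha T$ except with probability $Ke^{-cT}$.

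There are $O(T^n)$ candidates for $g_0$. For each, the product of the kernels $p$, evaluated along a candidate path, defines a probability distribution on paths $(g_1,\dots,g_k)$. At most $e^{\alpha T}$ paths have mass at least $e^{-\alpha T}$. List the points $A^{-T}g_k$ of all such paths.

This list has size at most $KT^ne^{\alpha T}$. Except with probability $Ke^{-cT}$, it contains a point $z^*$ with $|A^T(z^*-z)|\le\sqrt n$.

**Step 2: selection using the withheld observations.** Let $\mathcal T_\ell$ be the set of times in $[0,T)$ with label $\ell$. Define a pseudometric by
$$d_\ell(z',z'')^2=\sum_{t\in\mathcal T_\ell}\beta(A^t(z'-z'')).$$
Let $\hat z_\ell$ maximize, over the list, the likelihood of the observations in $\mathcal T_\ell$. Given the labels, these observations are independent of the list.

If they were generated by $z^*$, a candidate $z'$ would match or beat $z^*$ with probability at most $e^{-d_\ell(z',z^*)^2/2}$. So $d_\ell(\hat z_\ell,z^*)^2>4\alpha T$ would have probability at most $KT^ne^{-\alpha T}$. By (2), the true law has bounded $\chi^2$ divergence from the law under $z^*$, and $d_\ell(z,z^*)\le K$. By (3), except with probability $Ke^{-cT}$,
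$$d_\ell(\hat z_\ell,z)<3\sqrt{\alpha T}\quad\text{for all }\ell. \tag{17}$$

**Step 3: separation.** Output any $\hat z$ with $|\hat z|\le2T$ that satisfies (17) in place of $z$, if one exists. When (17) holds, $d=\hat z-z$ satisfies
$$\sum_{0\le t<T}\beta(A^td)\le36q\alpha T .$$
The left side equals $\Delta(A^Td)-\Delta(d)$. If $\delta<|d|\le4T$, then $|A^Td|\ge\delta\gamma^{-T}/K$ and $\Delta(d)=O(\log T)$. By (S), the left side is then at least $c_0T$ for large $T$, with $c_0$ independent of $\alpha$. Choosing $\alpha<c_0/(36q)$ forces $|d|\le\delta$. ∎

**Lemma 4.** For a phase sensor, (S) holds for almost every unstable $A$. For $n=1$, it holds outside a set of Hausdorff dimension zero.

*Proof:* We adapt the Erdős–Kahane argument [16]. Almost every $A_0$ is invertible, has simple eigenvalues $\mu_i$, and makes $(A_0,\theta^T)$ observable. By polar coordinates, it suffices to show that the set of $\tau>0$ for which (S) fails for $\tau A_0$ has Hausdorff dimension zero.

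Restrict $\tau$ to a short compact interval on which no eigenvalue meets the unit circle and $\tau\mu_i\ne\tau'\mu_j$ for $i\ne j$. Countably many such intervals cover all but finitely many $\tau$.

The function $\beta$ is continuous in the phase and vanishes only at phase zero. Suppose that (S′) fails, and fix a small $\epsilon>0$. Then for arbitrarily large $T$ there is $z\in\mathcal U$ with $1\le|z|\le K$ such that
$$s_t=\theta^T(\tau A_0)^tz$$
is within $\epsilon$ of an integer at all but $\epsilon T$ times in $[0,T)$. Call the remaining times bad, and let $k_t$ be the integer nearest to $s_t$.

For two such pairs $(\tau,z)$ and $(\tau',z')$, the difference $s-s'$ satisfies a monic linear recurrence of order $2n$ with bounded coefficients. If $k$ and $k'$ agree at the $2n$ times before $t$, it follows that $|k_t-k'_t|\le K$. If, in addition, none of these times or $t$ is bad for either pair, then $|k_t-k_t'|\le K\epsilon<1$, so $k_t=k'_t$.

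Each set of bad times therefore allows at most $K^{2n+(2n+1)\epsilon T}$ integer sequences. Summing over the sets of bad times gives at most $Ke^{\omega(\epsilon)T}$ sequences, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Now suppose that $k=k'$ on $[0,T)$. Let $P'$ be the characteristic polynomial of $\tau'A_0$. Applying the recurrence $P'$ to $s-s'$ and using observability gives
$$|P'(\tau A_0)(\tau A_0)^{T-2n}z|\le K.$$
The matrix $P'(\tau A_0)$ is diagonal in the eigenbasis of $A_0$, with eigenvalues of modulus at least $c|\tau-\tau'|$. So $|\tau-\tau'|\le K\gamma^T$, with $\gamma<1$ uniform on the interval.

Every exceptional $\tau$ thus lies, for infinitely many $T$, in a union of $Ke^{\omega(\epsilon)T}$ intervals of length $K\gamma^T$. The exceptional set has dimension at most $\omega(\epsilon)/\log(1/\gamma)$. Let $\epsilon\to0$. ∎
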